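# Approximation Limits of Differentiable Quadratic Optimization for the Maximum Independent Set Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent on quadratic relaxations is a competitive heuristic for the Maximum Independent Set (MIS) problem. The theory behind the pCQO-MIS solver of Alkhouri et al. (2025) describes its local minimizers, but not which of them it reaches. We bound the size of its solutions from both sides, with initializations projected onto the box.

We first show that no tuning avoids trivial solutions. If the initial variance is at least a constant, there are $n$-node graphs with an independent set of size $n/4$ on which $e^{\Omega(n)}$ initializations return no set with more than two nodes, with probability $1-e^{-\Omega(n)}$. This holds for any number of iterations and any adaptive schedule of step size, momentum and penalties. For arbitrary variance, related graphs rule out every ratio below $2$ for the complementary vertex cover.

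We then determine the exact worst-case vertex cover ratio of a single run, rounded to a maximal independent set, in the limit of small steps, large edge penalty and small initial noise. It equals $7/3$ for the degree-based initialization of pCQO-MIS. It drops to the optimal value $2$ when that vector is replaced by its entrywise square root.

## 1 Introduction

Bar-Yehuda and Even (1985) showed that a simple rule approximates the Minimum Vertex Cover within a factor of two: repeatedly subtract the same amount from the weights of both endpoints of an edge. The complement of a vertex cover is an independent set. The rule therefore finds a large independent set whenever the optimum has well over half of the nodes. For general graphs, the MIS problem is hard to approximate within $n^{1-\varepsilon}$ (Håstad, 1999).

More recently, MIS solvers have been built on continuous optimization. The pCQO-MIS method (Alkhouri et al., 2025) adds a clique term to the relaxed quadratic objective. It runs projected momentum-based gradient descent from many Gaussian initializations, centered first at a degree-based vector and later at the best solution found. Its authors prove that, for a large edge penalty, the local minimizers are the maximal independent sets. Sun et al. (2026) observe that such methods can stall at points which one swap would improve. To our knowledge, no approximation guarantee is known for the method, and no lower bound is known that accounts for its restarts.

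In this paper, we ask how good a guarantee the method can have and whether its design attains it. Our contributions are as follows.

1. **A Barrier for Every Tuning.** For initial variance bounded below, we construct graphs with an independent set of size $(1/2-\varepsilon)n$ on which $e^{\Omega(n)}$ initializations return only $\lceil 1/\varepsilon\rceil$ nodes. For arbitrary variance, we exclude every vertex cover ratio below $2$. Both results are unconditional and allow adaptive schedules (Theorem 1 and Corollary 1).

2. **Matching Guarantees.** With small steps and a large edge penalty, the method imitates the rule of Bar-Yehuda and Even on the *squares* of its coordinates. This gives a constant vertex cover ratio for every fixed positive variance. As the variance also tends to zero, the ratio is at most $7/3$ for the degree-based center. It is at most $2$ for its square root and for the all-ones center (Theorem 2).

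3. **The Cost of Degree-based Initialization.** In the same limit, the constant $7/3$ is attained. The degree-based center can miss almost all of an independent set containing nearly $4/7$ of the nodes (Theorem 3).

4. **The Cost of Larger Steps.** Our guarantee degrades linearly in the product of the normalized step size and the maximum degree. For fixed momentum and an explicit range of step sizes, this is unavoidable (Theorem 4).

## 2 Preliminaries

**Notations:** Let $G=(V,E)$ have $n$ nodes, at least one edge, and complement $G'$. We write $\mathcal N(v)$ for the neighbors of $v$, $\mathcal N[v]=\mathcal N(v)\cup\{v\}$, and $\mathcal N(U)$ for the neighbors of a set $U$. The degree of $v$ is $d(v)$, and the maximum degree is $\Delta$. The MIS size is $k$, so a minimum vertex cover has $\tau=n-k$ nodes. MaxIS stands for *maximal* independent set.

The all-ones vector is $\mathbf e$, $\mathrm{Proj}$ is the projection onto $[0,1]^n$, and $y_+=\max(y,0)$. For a standard Gaussian $Z$, let $p(\eta)=\Pr(Z\ge\eta^{-1/2})$, with $p(0)=0$.

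**Problem Statement:** pCQO-MIS minimizes

$$f(\mathbf x)=-\mathbf e^T\mathbf x+\frac\gamma2\mathbf x^T\mathbf A_G\mathbf x-\frac{\gamma'}2\mathbf x^T\mathbf A_{G'}\mathbf x$$

over $[0,1]^n$. We allow $\gamma'=0$, which removes the clique term. With $\mathbf g=\nabla f$ and $\mathbf u$ the negative of the velocity, the updates are

$$\mathbf u[t+1]=\beta\mathbf u[t]-\alpha\mathbf g(\mathbf x[t]),\qquad \mathbf x[t+1]=\mathrm{Proj}(\mathbf x[t]+\mathbf u[t+1]).\tag{1}$$

A run starts from

$$\mathbf x[0]=\mathrm{Proj}(\mathbf m+\sqrt\eta\,\mathbf Z),\tag{2}$$

where $\mathbf m\in[0,1]^n$ is the *center* and $\mathbf Z$ is a fresh standard Gaussian vector. Alkhouri et al. ask for starting points in the box and draw them from a Gaussian. We reconcile the two by projecting, as Sun et al. (2026) do explicitly, and our proofs use this projection.

The first batch of runs is centered at $\mathbf h$, where $\mathbf h_v$ is proportional to $1-d(v)/\Delta$ and the largest entry is $1$. For regular graphs we put $\mathbf h=\mathbf 0$. We also study the centers $\mathbf e$ and $\sqrt{\mathbf h}$, with the root taken entrywise. Later batches are centered at the indicator of the best set so far, if there is one. After $T$ iterations, a run *returns* the support of $\mathbf x[T]$ if that support is a MaxIS.

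**Definition 1** (Cover Ratio). For an independent set $S$, let $\mathrm{ratio}(S)=(n-|S|)/\tau$.

Thus ratio $2$ means $|S|=2k-n$, and ratio $7/3$ means $|S|=(7k-4n)/3$. We normalize the hyper-parameters by

$$\sigma=\alpha(\gamma+\gamma'),\qquad \lambda=\frac{1+\gamma'(n-1)}{\gamma+\gamma'},\qquad \kappa=\frac{\sigma\Delta}{(1-\beta)^2}.$$

A large edge penalty makes $\lambda$ small, and small steps make $\kappa$ small.

A run need not return anything, so a guarantee about returned sets alone could be vacuous. Let $S[T]$ be the set of nodes that are positive in $\mathbf x[T]$ while all their neighbors are zero. This set is always independent. It equals the returned set when there is one.

**Definition 2** (Standard Run and Solution). A run is *standard* if $\mathbf u[0]=\mathbf 0$ and the hyper-parameters are fixed, with $\alpha,\gamma>0$, $\gamma'\ge0$, $0\le\beta<1$ and $\lambda<1$. Fix $\theta\in(\lambda,1)$. A *solution* of the run is either a set that it returns at some time, or any MaxIS containing $S[T]$ for some $T\ge T_0:=1/(\sigma(\theta-\lambda))$.

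Appendix B discusses earlier work.

## 3 Approximation Limits of pCQO-MIS

We first give a lower bound that holds for all hyper-parameters. We then prove guarantees for standard runs and show that they are tight. Complete proofs are in Appendix A.

### 3.1 A Barrier for Every Tuning

Suppose $V=I\cup B$, where $I$ is independent and every node of $I$ is adjacent to every node of $B$. Call a state $(\mathbf x,\mathbf u)$ with $\mathbf x\in[0,1]^n$ *dominated* if:

- (i) $\mathbf u_i\le\mathbf u_b$ for all $i\in I$ and $b\in B$;
- (ii) for every $b\in B$, there is an injection $\pi_b:I\to B\setminus\mathcal N[b]$ with $\mathbf x_i\le\mathbf x_{\pi_b(i)}$ for all $i\in I$.

**Lemma 1.** *For any $\alpha,\beta,\gamma,\gamma'\ge0$, update (1) maps dominated states to dominated states.*

*Proof Sketch:* Condition (ii) makes the gradient on $I$ at least as large as the gradient anywhere on $B$. The projection is monotone.

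For integers $r,M\ge2$ and $\delta\in(0,1)$, let $G(r,M,\delta)$ be the graph above in which $B$ consists of $r$ disjoint cliques of size $M$ and

$$|I|=\lfloor(1-\delta)(r-1)(M-1)\rfloor>r.$$

Its only MIS is $I$. Every other MaxIS has one node in each clique.

**Theorem 1** (Lower Bound for Every Tuning). *Run pCQO-MIS on $G(r,M,\delta)$ with $R$ initializations in total, the first batch being centered at $\mathbf h$, $\sqrt{\mathbf h}$ or $\mathbf e$. Allow the following:*

- *The values $\alpha,\beta,\gamma,\gamma'\ge0$ are chosen arbitrarily at every iteration, and runs have any length.*
- *Before each draw, a variance $\eta\ge\eta_0\ge0$ is chosen arbitrarily.*
- *Each initial velocity is zero or is inherited from an earlier run.*

*Then, except with probability at most*

$$R\cdot\frac{9r}{\delta^2}\exp\Big(-\frac{\delta^2(r-1)}{18}\max\{1,\ p(\eta_0)(M-1)\}\Big),\tag{3}$$

*no set $S[T]$ of any run meets $I$, and every returned set has exactly $r$ nodes.*

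*Proof Sketch:* A ballot-type estimate shows that each initial state is dominated. Lemma 1 keeps it so.

**Corollary 1.** *Let $\varepsilon\in(0,1/2)$ and $\eta_0>0$. For each statement below, there are $c>0$ and arbitrarily large graphs on which it holds for $e^{cn}$ initializations, tuned as in Theorem 1, with probability at least $1-e^{-cn}$.*

- *(a) If all variances are at least $\eta_0$, every returned set has two nodes, although $k\ge n/4$.*
- *(b) If all variances are at least $\eta_0$, every returned set has $\lceil1/\varepsilon\rceil$ nodes, although $k\ge(1/2-\varepsilon)n$.*
- *(c) With no restriction on the variances, every returned set has ratio at least $2-\varepsilon$.*

**Remark 1.** In (a), the gap $\Omega(n)$ and the exponent $\Omega(n)$ both have the largest possible order. For fixed $\eta>0$, a draw equals the indicator of a given MIS with probability at least $p(\eta)^n$, and a standard run stays at that point. On the same graphs, one pass of random greedy finds the optimum with probability at least $1/4$.

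### 3.2 Matching Guarantees

Suppose that the edge penalty is the only term in the objective. Gradient flow then satisfies $\frac{d}{dt}\mathbf x_v^2=-2\gamma\sum_{w\in\mathcal N(v)}\mathbf x_v\mathbf x_w$. Each edge removes the same amount from the squares of its two endpoints.

The actual method also has discrete steps, momentum, and two terms that can revive a node after it reaches zero. We handle these by following the nodes that never become small. Call $v$ *persistent* if $\mathbf x_v[t]>\theta$ for all $t\ge0$.

**Lemma 2.** *In a standard run:*

- *(a) Every solution contains every persistent node.*
- *(b) Let $1\le t_0\le\infty$. Suppose that $\mathbf x_z[t]>\theta+\sigma d(z)/(1-\beta)^2$ for all $t<t_0$. If $t_0$ is finite, suppose also that all neighbors of $z$ are zero at time $t_0$. Then $z$ is persistent.*

*Proof Sketch:* A coordinate above $\theta$ pushes its neighbors down. Once they are zero, it can only lose what remains of its momentum.

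**Lemma 3** (Balance Inequality). *In a standard run from any $\mathbf x[0]\in[0,1]^n$, let $I$ be independent and let $J\subseteq I$ contain no persistent node. Then*

$$\sum_{v\in J}(\mathbf x_v[0]-\theta)_+^2\le\sum_{c\in\mathcal N(I)}\big(\mathbf x_c[0]^2+2\kappa\,\mathbf x_c[0]\big).\tag{4}$$

*Proof Sketch:* We track running minima on $I$. We track a node $c\in\mathcal N(I)$ only while it has a neighbor in $I$ that has always been above $\theta$. During that time $c$ cannot grow, and its loss pays for the loss of its neighbors.

**Theorem 2** (Approximation Guarantees). *Consider a standard run started from (2). Each of the following bounds holds for all its solutions $S$ with probability at least $1-e^{-\tau}$.*

*(a) Let $c_*=3/4$ if $\mathbf m=\mathbf h$, and $c_*=1$ if $\mathbf m\in\{\sqrt{\mathbf h},\mathbf e\}$. If the denominator is positive, then*

$$\mathrm{ratio}(S)\le1+\frac{1+2\kappa+8\sqrt\eta}{c_*-2\theta-4\sqrt\eta}.$$

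*For $\eta=0$, this bound is deterministic.*

*(b) For every center and every $\eta>0$,*

$$\mathrm{ratio}(S)\le1+\frac{1.6}{p(\eta)}\Big(2+\frac{1+2\kappa}{(1-\theta)^2}\Big).$$

*Proof Sketch:* Put $y=d(v)/\Delta$. We add to (4) the fact that an independent set has no more total degree than its complement. For the center $\mathbf h$, a node then counts with weight $(1-y)^2+y\in[3/4,1]$. For $\sqrt{\mathbf h}$, it counts with weight $(1-y)+y=1$. A union bound over $2^\tau$ sets controls the noise.

**Remark 2.** Choosing $\theta=2\lambda=\kappa=\sqrt\eta=\varepsilon$ and $\mathbf m=\sqrt{\mathbf h}$ gives ratio $2+O(\varepsilon)$ after $T_0=2\Delta/(\varepsilon(1-\beta))^2$ iterations. Together with Corollary 1(b), this locates a sharp threshold at $k=n/2$. Above it, a single well-tuned run finds a set of linear size. Below it, for variance bounded away from zero, exponentially many runs can fail to exceed a constant size.

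### 3.3 The Cost of Degree-based Initialization

The weight $(1-y)^2+y$ is smallest at $y=1/2$. This suggests placing the optimal nodes at half the maximum degree.

**Theorem 3** (Tightness of $7/3$). *For every $\varepsilon>0$, there are $c>0$ and arbitrarily large graphs with $k\ge(4/7-\varepsilon)n$ that have the following property. Consider a standard run centered at $\mathbf h$ with $\theta\le c$, $\eta\le c$ and $\sigma\le c(1-\beta)^2$. With probability at least $1-e^{-cn}$, all its solutions have at most $\varepsilon n$ nodes.*

*Proof Sketch:* Auxiliary nodes of maximum degree make the optimal nodes start near $1/2$. Each optimal node then has squared value about $1/4$. A low-degree competitor starts near $1$, so it can eliminate almost four of them.

**Remark 3.** The condition on $\sigma$ holds whenever $\kappa\le c$. Theorems 1–3 therefore give the exact worst case over graphs and solutions as $\theta,\kappa,\eta\to0$. The values are the same with and without the clique term.

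| Center | Worst-case cover ratio | Corresponding set size |
|---|---|---|
| $\mathbf h$ (pCQO-MIS) | $7/3$ | $(7k-4n)/3$ |
| $\sqrt{\mathbf h}$ or $\mathbf e$ | $2$ | $2k-n$ |

### 3.4 The Cost of Larger Steps

**Theorem 4.** *Fix $\sigma>0$, $\beta\in[0,1)$ and an integer $K\ge2$ with $\sigma K<(1-\beta)^2/4$. There is a graph with $32K\le\sigma\Delta\le34K$ that has the following property. Consider a standard run with these $\sigma$ and $\beta$, with $\theta\le1/4$, any $\eta\ge0$, and center $\mathbf h$, $\sqrt{\mathbf h}$ or $\mathbf e$. With probability at least $1-2e^{-2/\sigma}$, all its solutions have ratio at least $K/12$.*

*Proof Sketch:* One step erases the leaves of many stars and barely moves their hubs.

For fixed $\beta$, the linear dependence on $\kappa$ in Theorem 2 therefore has the right order in this range.

## 4 Conclusion

No tuning of pCQO-MIS, even with exponentially many restarts, guarantees a vertex cover ratio below $2$. In the limit of small steps, large edge penalty and small noise, its degree-based initialization has ratio exactly $7/3$. Taking a square root attains $2$.

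These are worst-case results. Theorem 1 covers the hyper-parameters used in the experiments of Alkhouri et al., but Theorem 2 does not explain their success on Erdős–Rényi graphs, where $k$ is far below $n/2$. We also leave open the exact ratio at a fixed positive variance.

## References

- Alkhouri, I. R., Le Denmat, C., Li, Y., Yu, C., Liu, J., Wang, R., and Velasquez, A. Differentiable quadratic optimization for the maximum independent set problem. *ICML*, 2025. arXiv:2406.19532.
- Bar-Yehuda, R. and Even, S. A local-ratio theorem for approximating the weighted vertex cover problem. *Annals of Discrete Mathematics*, 25, 1985.
- Chen, Z., Mikulincer, D., Reichman, D., and Wein, A. S. Time lower bounds for the Metropolis process and simulated annealing. arXiv:2312.13554, 2023.
- Du, S. S., Hu, W., and Lee, J. D. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS*, 2018.
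- Gheissari, R., Jagannath, A., and Xu, Y. Finding planted cliques using gradient descent. arXiv:2311.07540, 2023.
- Håstad, J. Clique is hard to approximate within $n^{1-\varepsilon}$. *Acta Mathematica*, 182, 1999.
- Hoeffding, W. Probability inequalities for sums of bounded random variables. *JASA*, 58, 1963.
- Khot, S. and Regev, O. Vertex cover might be hard to approximate to within $2-\varepsilon$. *JCSS*, 74, 2008.
- Khuller, S., Vishkin, U., and Young, N. A primal-dual parallel approximation technique applied to weighted set and vertex covers. *Journal of Algorithms*, 17, 1994.
- OpenAI. The factor-two hardness threshold for vertex cover. Preprint, github.com/openai/math, 2026.
- Sun, Y., Alkhouri, I. R., Huang, C.-H., Velasquez, A., Jha, S., and Wang, R. Differentiable repairability & mutations for scalable combinatorial optimization. arXiv:2605.06921, 2026.
- Veldt, N. Growing a random maximal independent set produces a 2-approximate vertex cover. arXiv:2209.04673, 2022.
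- Yau, M., Karalias, N., Lu, E., Xu, J., and Jegelka, S. Are graph neural networks optimal approximation algorithms? arXiv:2310.00526, 2023.

# Appendix

Appendix A contains the proofs, and Appendix B reviews related work.

## A Proofs

Write $\ell_v=\sum_{w\in\mathcal N(v)}\mathbf x_w$. The gradient is

$$\mathbf g_v=-1-\gamma'\sum_{w\ne v}\mathbf x_w+(\gamma+\gamma')\ell_v.\tag{5}$$

For a standard run, define the *force* $F_v=-\mathbf g_v/(\gamma+\gamma')$. By (5) and (1),

$$-\ell_v\le F_v\le\lambda-\ell_v,\qquad \mathbf u_v[t+1]=\sigma\sum_{s=0}^t\beta^{t-s}F_v[s].\tag{6}$$

We will often use that the projection is monotone in each coordinate. In particular, if $D\ge0$ and $\mathbf u_v[t+1]\ge-D$, then $\mathbf x_v[t+1]\ge\mathbf x_v[t]-D$.

We also use Hoeffding's inequality (Hoeffding, 1963, Theorems 1 and 4). The average of $L$ independent $\{0,1\}$-valued variables exceeds its mean by at least $\zeta$ with probability at most $e^{-2\zeta^2L}$, and likewise below the mean. The same holds for $L$ draws without replacement from a $\{0,1\}$-valued population.

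### A.1 Proof of Lemma 1

Take $i\in I$ and $b\in B$. By (ii),

$$\ell_i-\ell_b=\mathbf x_b+\sum_{c\in B\setminus\mathcal N[b]}\mathbf x_c-\sum_{j\in I}\mathbf x_j\ge\mathbf x_b.$$

Hence (5) gives

$$\mathbf g_i-\mathbf g_b=\gamma'(\mathbf x_i-\mathbf x_b)+(\gamma+\gamma')(\ell_i-\ell_b)\ge\gamma'\mathbf x_i+\gamma\mathbf x_b\ge0.$$

Since $\alpha,\beta\ge0$, condition (i) holds after the update. Monotonicity of the projection then preserves each inequality $\mathbf x_i\le\mathbf x_{\pi_b(i)}$. ∎

### A.2 Proof of Theorem 1 and Corollary 1

Call a center *admissible* if $\mu:=\max_{i\in I}\mathbf m_i\le\min_{b\in B}\mathbf m_b$ and each clique has a node with $\mathbf m_b=1$.

Nodes of $I$ have degree $rM$, and nodes of $B$ have degree $|I|+M-1<rM$. So $\mathbf h$ and $\sqrt{\mathbf h}$ both equal the indicator of $B$, and they are admissible. So are $\mathbf e$ and the indicator of any MaxIS other than $I$.

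**One draw.** Fix an admissible center and a clique. Let $B'$ be the union of the other $r-1$ cliques, so that $B'=B\setminus\mathcal N[b]$ for each $b$ in the fixed clique. We bound the probability that no injection $I\to B'$ satisfies (ii). If $\eta=0$, every injection does, so assume $\eta>0$.

Match the entries on $I$ and on $B'$ in decreasing order. If this fails, then for some $s\in(0,1]$,

$$\#\{i\in I:\mathbf x_i[0]\ge s\}>\#\{b\in B':\mathbf x_b[0]\ge s\}.\tag{7}$$

Mark one node with $\mathbf m_b=1$ in each clique of $B'$. Let $B''$ consist of the $N_0=(r-1)(M-1)$ unmarked nodes of $B'$. Define

$$W=\#\{b\text{ marked}:\mathbf Z_b\ge0\},\qquad W'=\#\{v\in I\cup B'':\mathbf Z_v\ge\eta_0^{-1/2}\},$$

with $W'=0$ if $\eta_0=0$. The nodes counted by $W$ start at $1$.

Put $z=(s-\mu)/\sqrt\eta$, so that $z\le\eta_0^{-1/2}$. For $i\in I$, the event $\mathbf x_i[0]\ge s$ implies $\mathbf Z_i\ge z$. For $b\in B''$, the event $\mathbf Z_b\ge z$ implies $\mathbf x_b[0]\ge s$. Thus (7) gives

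$$\#\{i\in I:\mathbf Z_i\ge z\}>W+\#\{b\in B'':\mathbf Z_b\ge z\}.$$

Order $I\cup B''$ by decreasing $\mathbf Z_v$. We have shown that some prefix of length $L\ge\max(W,W')$ has a majority of its nodes in $I$.

The ordering is uniform and independent of $(W,W')$. The fraction of $I$ in $I\cup B''$ is at most $(1-\delta)/(2-\delta)\le1/2-\delta/4$. By Hoeffding's inequality, a prefix of a given length $L$ has such a majority with probability at most $(1-a)^L$, where

$$a=1-e^{-\delta^2/8}\ge\delta^2/9.$$

Both $W$ and $W'$ are binomial. Summing over $L$, the probability of (7) is at most

$$\frac1a\,\mathbb E(1-a)^{\max(W,W')}\le\frac1a\min\big\{(1-a/2)^{r-1},\ (1-ap(\eta_0))^{N_0}\big\}.$$

A union bound over the $r$ cliques shows that the draw violates (ii) with probability at most (3) divided by $R$.

**All draws.** Suppose that all earlier runs started in dominated states. By Lemma 1, they remained dominated. In a dominated state, each positive node $i\in I$ has a positive neighbor $\pi_b(i)$. Hence no set $S[T]$ met $I$, and every returned set had one node in each clique.

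The next center is therefore admissible, and the next initial velocity satisfies (i). A union bound over the first draw that violates (ii) proves the theorem.

**The corollary.** Here $n=|I|+rM$ and $\tau=rM$.

- For (a), take $r=2$, $\delta=1/4$ and $M\to\infty$. Then $k/n\to3/11$.
- For (b), take $r=\lceil1/\varepsilon\rceil$, $\delta=\varepsilon$ and $M\to\infty$. Then $\lim k/n\ge(1-\varepsilon)^2/2>1/2-\varepsilon$.
- For (c), take $\delta=\varepsilon/2$, $M=\lceil8/\varepsilon\rceil$ and $r\to\infty$. The ratio $(n-r)/\tau$ tends to $(2-\delta)(1-1/M)>2-\varepsilon$.

In each case, (3) is $Re^{-\Omega(n)}$. In (c), this holds with $\eta_0=0$. ∎

### A.3 Proof of Lemma 2

(a) A persistent node $v$ lies in the support at all times, so it lies in every returned set. By (6), each neighbor $w$ of $v$ has $F_w[t]\le\lambda-\theta$ for all $t$. Thus $\mathbf u_w[t+1]\le-\sigma(\theta-\lambda)$, and $\mathbf x_w[T]=0$ for $T\ge T_0$. Hence $v\in S[T]$ for these $T$.

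(b) Assume that $t_0$ is finite, as otherwise there is nothing to prove. We show by induction on $t\ge t_0$ that $\mathbf x_z[t]>\theta$ and that all neighbors of $z$ are zero at time $t$.

We have $F_z[s]\ge-d(z)$ for $s<t_0$. By the induction hypothesis, $F_z[s]\ge0$ for $t_0\le s<t$. So (6) gives

$$\mathbf u_z[s]\ge-\frac{\sigma d(z)\beta^{s-t_0}}{1-\beta}\qquad(t_0\le s\le t).$$

Summing over $s$ yields $\mathbf x_z[t]\ge\mathbf x_z[t_0-1]-\sigma d(z)/(1-\beta)^2>\theta$.

The neighbors are zero at $t=t_0$ by assumption. For $t>t_0$, every force on them before time $t$ is at most $\lambda-\theta<0$, so they remain zero. ∎

### A.4 Proof of Lemma 3

For a sequence $y$, write $\bar y[t]=\sum_{s=0}^t\beta^{t-s}y[s]$. For $v\in I$ and $c\in\mathcal N(I)$, define

$$a_v[t]=\Big(\min_{s\le t}\mathbf x_v[s]-\theta\Big)_+,\qquad P_c[t]=\sum_{v\in I\cap\mathcal N(c)}a_v[t].$$

Let $q_c[t]=\mathbf x_c[t]$ if $P_c[t]>0$, and $q_c[t]=0$ otherwise. The sequences $a_v$ and $P_c$ are non-increasing, and $P_c\le\Delta$.

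**Loss on $\mathcal N(I)$.** We claim that

$$q_c[t+1]\le\big(q_c[t]-\sigma\bar P_c[t]\big)_+.\tag{8}$$

If $P_c[t]=0$, the left side is zero. Otherwise, at each time $s\le t$ some neighbor $v\in I$ of $c$ has $a_v[s]>0$. Every such neighbor has $\mathbf x_v[s]\ge a_v[s]+\theta$. So $\ell_c[s]\ge P_c[s]+\theta$, and $F_c[s]\le-P_c[s]$. Now (8) follows from (6). In particular, $q_c$ is non-increasing.

**Loss on $I$.** Suppose $a_v[t]>0$. Then every neighbor $c$ of $v$ has $\mathbf x_c[s]=q_c[s]$ for all $s\le t$. By (6),

$$a_v[t+1]\ge a_v[t]-\sigma\sum_{c\in\mathcal N(v)}\bar q_c[t].$$

Consequently,

$$a_v[t]^2-a_v[t+1]^2\le2\sigma a_v[t]\sum_{c\in\mathcal N(v)}\bar q_c[t].$$

This also holds when $a_v[t]=0$. For $v\in J$, the sequence $a_v$ eventually vanishes. Summing over $v\in I$ and $t\ge0$, we obtain

$$\sum_{v\in J}a_v[0]^2\le\sum_{c\in\mathcal N(I)}2\sigma\sum_{t\ge0}P_c[t]\bar q_c[t].\tag{9}$$

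**Comparing the two losses.** Fix $c$ and drop it from the notation. Since $P$ is non-increasing,

$$\sum_tP[t]\bar q[t]=\sum_sq[s]\sum_{j\ge0}\beta^jP[s+j]\le\sum_s\frac{q[s]P[s]}{1-\beta}.$$

For the same reason, $\bar P[s]\ge P[s](1-\beta^{s+1})/(1-\beta)$, so

$$\frac{P[s]}{1-\beta}\le\bar P[s]+\frac{\Delta\beta^{s+1}}{1-\beta}.$$

Put $D_s=\sigma\bar P[s]$, and note that $D_s\le(1-\beta)\kappa$. Using $q[s]\le q[0]$, we get

$$2\sigma\sum_tP[t]\bar q[t]\le2\sum_sq[s]D_s+2\beta\kappa\,q[0].\tag{10}$$

By (8), $q[s+1]+D_s\le\max(q[s],D_s)$. Therefore

$$\begin{aligned}2q[s]D_s&\le(q[s]+D_s)^2-(q[s+1]+D_s)^2\\&\le q[s]^2-q[s+1]^2+2(1-\beta)\kappa\,(q[s]-q[s+1]).\end{aligned}$$

This telescopes, so (10) is at most $q[0]^2+2\kappa q[0]$. Since $q_c[0]\le\mathbf x_c[0]$, inequality (9) gives (4). ∎

### A.5 Proof of Theorem 2

Fix an MIS $I$ and put $C=V\setminus I$, so that $|C|=\tau$. For a solution $S$, let $J=I\setminus S$. Then $\mathrm{ratio}(S)\le1+|J|/\tau$. Lemmas 2(a) and 3 give

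$$\sum_{v\in J}(\mathbf x_v[0]-\theta)_+^2\le\sum_{c\in C}\mathbf x_c[0]^2+2\kappa\tau.\tag{11}$$

Because $S$ is maximal, $J=I\cap\mathcal N(S\cap C)$. So $J$ belongs to a family $\mathcal J$ of at most $2^\tau$ sets that does not depend on the draw. Events of probability at most $e^{-2\tau}$, one for each member of $\mathcal J$, have total probability at most $e^{-\tau}$.

(a) We have $\mathbb Ee^{|Z|}\le2e^{1/2}\le e^2$. By Markov's inequality and the union bound just described, with probability at least $1-e^{-\tau}$,

$$\sum_{v\in J\cup C}|\mathbf Z_v|\le2|J|+4\tau\qquad\text{for all }J\in\mathcal J.$$

This event is not needed when $\eta=0$. For $x\in[0,1]$, we have $(x-\theta)_+^2\ge x^2-2\theta$. Also, $|\mathbf x_v[0]^2-\mathbf m_v^2|\le2\sqrt\eta\,|\mathbf Z_v|$. Thus (11) yields

$$\sum_{v\in J}\mathbf m_v^2-\sum_{c\in C}\mathbf m_c^2\le\mathcal E:=(2\theta+4\sqrt\eta)|J|+(2\kappa+8\sqrt\eta)\tau.\tag{12}$$

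For $\mathbf m=\mathbf e$, this reads $|J|-\tau\le\mathcal E$.

For the other centers, let $y_v=d(v)/\Delta$. Then $\mathbf h_v=\nu(1-y_v)$ for some $\nu\ge1$. Since $\mathcal E\ge0$, inequality (12) remains true after the factor $\nu$ is removed. Every edge at $I$ ends in $C$, so

$$\sum_{v\in J}y_v-\sum_{c\in C}y_c\le0.$$

Adding this to (12) gives

$$\sum_{v\in J}\psi(y_v)-\sum_{c\in C}\psi(y_c)\le\mathcal E,$$

where $\psi(y)=(1-y)^2+y\in[3/4,1]$ for $\mathbf m=\mathbf h$, and $\psi\equiv1$ for $\mathbf m=\sqrt{\mathbf h}$. In all three cases, $c_*|J|-\tau\le\mathcal E$. Solving for $|J|$ proves (a).

(b) Let $Q=(1+2\kappa)/(1-\theta)^2$, and let $X_J$ count the nodes of $J$ that start at $1$. By (11), $X_J\le Q\tau$ for the set $J$ of any solution.

Nodes start at $1$ independently, each with probability at least $p=p(\eta)$. For a fixed $J\in\mathcal J$,

$$\Pr(X_J\le Q\tau)\le e^{Q\tau}\,\mathbb Ee^{-X_J}\le\exp\big(Q\tau-p(1-e^{-1})|J|\big).$$

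Since $1-e^{-1}\ge1/1.6$, this is at most $e^{-2\tau}$ whenever $|J|\ge1.6(Q+2)\tau/p$. The union bound excludes all such sets. ∎

### A.6 Proof of Theorem 3

**The graph.** Fix a small $\delta\in(0,1/8]$. Put $\rho=2-8\delta\in[1,2)$ and $M=\lceil2/\delta\rceil$.

Let $H$ consist of $M$ disjoint cliques of size $M$ and one further isolated node $z$. A *gadget* is a copy of $H$ joined completely to an independent set $U$ of size $\lfloor\rho^2|H|\rfloor$.

Take $N$ disjoint gadgets, where $N$ is a large multiple of $2M$. Let $I$ be the union of their sets $U$. Add a set $D$ of $|I|/2$ nodes, forming disjoint cliques of size $M$, and join $D$ completely to $I$. Then

$$\frac n{|I|}=\frac32+\frac{|H|}{|U|}\longrightarrow\frac74\qquad\text{as }\delta\to0.$$

So $k\ge(4/7-\varepsilon)n$ for small $\delta$.

The degrees are $|I|+M-1$ on $D$ and $|I|/2+|H|$ on $I$. On the copies of $H$, they are bounded independently of $N$. For large $N$, we therefore have $\mathbf h\le1/2+\delta/2$ on $I$ and $\mathbf h\ge1-\delta/2$ on the copies of $H$.

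Call a gadget *good* if $\mathbf x[0]\le1/2+\delta$ on $U$ and $\mathbf x[0]\ge1-\delta$ on $H$. Choose $c$, depending only on $\delta$, so small that $c(1+|U|)<\delta$ and that each gadget is good with probability at least $1-\delta$ whenever $\eta\le c$. These events are independent. With probability at least $1-e^{-2\delta^2N}$, at most $2\delta N$ gadgets are not good.

**In a good gadget, $z$ is persistent.** Let $x^+[t]=\max_{i\in U}\mathbf x_i[t]$ and $x^-[t]=\min_{b\in H}\mathbf x_b[t]$. Let $t_0$ be the first $t\ge1$ with $x^+[t]=0$, or $\infty$ if there is none. We claim that

$$x^-[t]-\rho x^+[t]\ge\delta\qquad\text{for all }t<t_0.\tag{13}$$

At $t=0$, the left side is at least $1-\delta-\rho(1/2+\delta)=\delta+8\delta^2$.

At any time when (13) holds, take $i\in U$ and $b\in H$. By (6),

$$F_i\le1-|H|x^-\le1-\delta M^2\le0,\qquad F_b\ge-(M-1)-\rho^2|H|x^+.$$

Hence

$$F_b-\rho F_i\ge\rho|H|(x^--\rho x^+)-M-1\ge\delta M^2-M-1\ge0.$$

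Suppose that (13) holds up to time $t$ and that $t+1<t_0$. By (6), $\mathbf u_i[t+1]\le0$ and $\mathbf u_b[t+1]\ge\rho\,\mathbf u_i[t+1]$ for all such $i$ and $b$.

Choose $i$ attaining $x^+[t+1]>0$. The projection does not act on this coordinate, so $\mathbf x_i[t+1]=\mathbf x_i[t]+\mathbf u_i[t+1]$. For every $b\in H$, we have $\mathbf x_b[t+1]\ge\mathbf x_b[t]+\rho\,\mathbf u_i[t+1]$. It follows that

$$\mathbf x_b[t+1]-\rho\,\mathbf x_i[t+1]\ge\mathbf x_b[t]-\rho\,\mathbf x_i[t]\ge\delta.$$

This proves (13). The neighbors of $z$ are exactly the nodes of $U$, and for $t<t_0$,

$$\mathbf x_z[t]\ge\delta>\theta+\frac{\sigma|U|}{(1-\beta)^2}.$$

By Lemma 2(b), $z$ is persistent.

**Counting.** By Lemma 2(a), a solution $S$ contains $z$ in each good gadget, so it has at most $M+1$ nodes there. It has at most $|U|$ nodes in any other gadget, and at most $|I|/(2M)$ nodes in $D$. Since $|U|\ge M^2+1$,

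$$\frac{|S|}{|I|}\le\frac{M+1}{M^2+1}+2\delta+\frac1{2M}\le4\delta.$$

Take $\delta\le\varepsilon/4$. Finally, $n/N$ depends only on $\delta$, so decreasing $c$ gives the stated probability. ∎

### A.7 Proof of Theorem 4

Let $N=\lceil16/\sigma\rceil$. Take $N$ disjoint stars with $K$ leaves each. Add an independent set $D$ of $N$ nodes, joined to all $NK$ leaves. Finally, add a separate star with $2NK$ leaves. Then $\Delta=2NK$, so $32K\le\sigma\Delta\le34K$. Also, $\tau\le2N+1\le3N$.

The hubs of the $N$ small stars and the nodes of $D$ have degree at most $\Delta/2$. Each of the three centers is therefore at least $1/2$ on them. Independently, each of these nodes starts at $1/2$ or more with probability at least $1/2$. By Hoeffding's inequality, at least $N/4$ hubs and at least $N/4$ nodes of $D$ do so, except with probability $2e^{-N/8}\le2e^{-2/\sigma}$.

On this event, every leaf $v$ of a small star has $F_v[0]\le1-N/8\le-N/16$. So $\mathbf u_v[1]\le-1$ and $\mathbf x_v[1]=0$.

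Since $1/2>\theta+\sigma K/(1-\beta)^2$, Lemma 2(b) with $t_0=1$ shows that at least $N/4$ hubs are persistent. Every solution omits their $NK/4$ or more leaves. Its ratio is therefore at least $K/12$. ∎

## B Related Work

**1) Differentiable Solvers.** Alkhouri et al. (2025) characterize the local minimizers and stationary points of $f$. Sun et al. (2026) show that maximal independent sets admitting an improving swap are fixed points of projected gradient steps. Both results concern the landscape, whereas ours concern the points reached from the prescribed initializations. Yau et al. (2023) connect message passing with approximation guarantees through a lifted semidefinite relaxation. Gheissari et al. (2023) analyze a discrete descent on a related objective for planted cliques, and also find that the starting point matters.

**2) Unconditional Lower Bounds.** The closest analogue of Theorem 1 is due to Chen et al. (2023). They show that simulated annealing, even with adaptive temperatures, can miss the MIS size by a factor $n^{1-\varepsilon}$ for $\exp(n^{c})$ steps, where $c>0$ depends on $\varepsilon$. The device of hiding an independent set behind a larger number of nodes grouped into cliques appears in their construction. Their proof studies a Markov chain, while ours uses an order that every gradient step preserves. For pCQO-MIS, this yields a gap of order $n$ against $e^{\Omega(n)}$ restarts.

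**3) Factor-Two Algorithms and Hardness.** Subtracting equal weight along edges is the local-ratio method of Bar-Yehuda and Even (1985). Khuller et al. (1994) gave a parallel primal-dual version. The conservation of differences of squared norms under gradient flow is known from the training of homogeneous networks (Du et al., 2018). Lemma 3 combines these two ideas and extends them to the projected momentum updates. Veldt (2022) proved that random greedy MIS also has expected cover ratio at most $2$.

Ratios below $2$ are hard under the Unique Games Conjecture (Khot and Regev, 2008), and a recent preprint establishes NP-hardness (OpenAI, 2026). These results do not imply Theorem 1, which needs no complexity assumption and permits unlimited iterations. They also cannot detect the gap between $2$ and $7/3$, which comes from the initialization.
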